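\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{tikz}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Ordinal characterizations of least squares and related rankings in generalized tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No ranking method for generalized tournaments is both self-consistent and order preserving. We study what happens if order preservation is required only for two tournaments with the same schedule, a property known as result consistency. On the domain of all connected tournaments with a variable set of players, least squares is shown to give the only ranking that satisfies self-consistency, result consistency and bridge player independence. Then we fix a connected schedule in which everybody plays equally often and no pair meets twice, and replace the last axiom by symmetry and continuity. Exactly a one-parameter family of rankings remains. It reduces to the generalized row sum and least squares rankings if a player with a losing record cannot be first. Under the same four axioms, the addition of another schedule with equally many matches for everybody can preserve order if and only if it consists of one or more copies of the first schedule and, possibly, some round robins.

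\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} class}: 91A80, 91B14
\end{abstract}

\section{Introduction}

This paper asks which rankings are determined by ordinal principles when players have met different opponents. Two such principles have received much attention. \emph{Self-consistency} \citep{CS97} says that results which are no worse, obtained against opponents who are no weaker, deserve a rank which is no lower. \emph{Order preservation} \citep{GHL14} says that a player who is ahead of another in both halves of a season stays ahead in the whole season. \citet{Csato19b} has proved, by adding two different four-player schedules, that they are incompatible, and has proposed to look for positive results under domain restrictions or weaker axioms. The survey of \citet{DCG25} also notes that restricted domains are not settled by this impossibility.

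One weakening is known to be feasible. \emph{Result consistency} \citep{Csato15} demands order preservation only if the two halves have the same schedule. It is met by two self-consistent procedures: least squares, and the generalized row sum of \citet{Cheb94} with a suitably scaled parameter. We prove converse statements.

First, least squares gives the only ranking of connected tournaments, with a variable set of players, that satisfies self-consistency, result consistency and the bridge player independence of \citet{GHL14} (Theorem~\ref{ThLS}). The three axioms are ordinal and logically independent, and all come from the literature. Neutrality and continuity are not assumed, and the numbers of matches are arbitrary.

Second, take a single connected schedule where all players have the same number of matches and any two meet at most once, as in a typical Swiss-system tournament. Self-consistency, result consistency, symmetry and continuity force the ranking to come from the linear system behind the generalized row sum, with one free parameter. A mild further condition leaves exactly the generalized row sum and least squares rankings (Theorem~\ref{ThGRS}).

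Third, under these four axioms, we determine all balanced schedules that can be added to such a schedule without violating order preservation (Theorem~\ref{ThOP}). Among schedules of the same length, only the schedule itself can be added.

The closest earlier characterizations are of three kinds. For complete comparisons, additivity axioms lead to the row sum, or Borda, ranking \citep{Young74,NR81}, but there all players face the same field. For incomplete comparisons, \citet{SV05} characterize a different method, fair bets, while the derivation of the generalized row sum by \citet{Cheb94} postulates an implicit form for the numerical scores. Finally, \citet{CS98} show that self-consistency is equivalent to the existence of some monotone implicit form, which need not be linear. Least squares is known to satisfy our axioms \citep{GHL14,Csato15,Csato19a,CT20}, but we know of no earlier ordinal characterization of it, or of the generalized row sum, for incomplete tournaments.

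Section~\ref{Sec2} describes the model and Section~\ref{Sec3} the axioms. Section~\ref{Sec4} characterizes least squares. Section~\ref{Sec5} deals with balanced schedules, and Section~\ref{Sec6} concludes.

\section{Ranking problems and linear scoring methods} \label{Sec2}

A \emph{ranking problem} is a triple $(N,R,M)$. Here $N$ is a set of $n\ge2$ players, taken from an infinite pool. The \emph{schedule} (or matches matrix) $M=[m_{ij}]$ is a symmetric nonnegative integer matrix with zero diagonal, where $m_{ij}$ counts the matches between $i$ and $j$. The \emph{results matrix} $R=[r_{ij}]$ is skew-symmetric and $|r_{ij}|\le m_{ij}$. A single match gives a result in $[-1,1]$ to one player and its negative to the other, with $0$ meaning a draw, and $r_{ij}$ is the total result of $i$ against $j$. A \emph{round} is a set of matches in which no pair meets twice. A \emph{decomposition} of a problem is a series of rounds, with results, that add up to it.

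Players $i$ and $j$ are \emph{opponents} if $m_{ij}>0$; these pairs are the edges of the \emph{comparison graph}. Let $d_i=\sum_j m_{ij}$. The schedule is \emph{connected} if this graph is connected, \emph{balanced} of degree $d$ if $d_i=d$ for all $i$, and \emph{unweighted} if all $m_{ij}\le1$. An edge is a \emph{bridge} if its removal disconnects the graph.

Denote the zero matrix by $O$, the single round-robin schedule by $K$, the vector of ones by $\be$, and the indicator vector of $S\subseteq N$ by $\one_S$. The \emph{row sums} are $\bs=\bs(R)=R\be$, and the \emph{Laplacian matrix} is $L=\operatorname{diag}(d_i)-M$.

Let $V_M$ be the vector space of skew-symmetric matrices that vanish wherever $M$ does. A matrix $Z\in V_M$ with $\bs(Z)=\mathbf 0$ is a \emph{circulation}. Every closed walk gives a circulation by sending one unit along it. If $M$ is connected, then $\bs$ maps $V_M$ onto $\be^\perp$, as can be seen by sending units along paths.

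A \emph{scoring method} $f$ assigns a vector in $\mathbb R^N$ to each problem in its domain. Only the induced ranking matters: $i\succeq j$ means $f_i\ge f_j$, with strict part $\succ$ and ties $\sim$.

\begin{definition}
If $\delta I+L$ is invertible on $\be^\perp$, let $\bx(\delta)$ be the solution of
\[
(\delta I+L)\bx=\bs,\qquad \be^\top\bx=0 .
\]
For $\delta>0$, it gives the \emph{generalized row sum} ranking, whose usual parameter is $\varepsilon=1/\delta$. For a connected schedule, $\bq=\bx(0)$ gives the \emph{least squares} ranking.
\end{definition}

\section{The axioms} \label{Sec3}

\subsection{Self-consistency}

\begin{axiom}
\emph{Self-consistency} ($SC$) \citep{CS97}: Suppose that, in some decomposition of a problem, the matches of $i$ can be paired one-to-one with the matches of $j$ within each round so that, in every pair, the result of $i$ is at least that of $j$, and the opponent of $i$ is ranked at least as high as the opponent of $j$. Then $i\succeq j$. If one of these comparisons is strict, then $i\succ j$.
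\end{axiom}

This is the form used by \citet{Csato19a,Csato19b}. The original axiom also allows pairs from different rounds. Our theorems hold for both forms, since uniqueness is derived from the weaker one and the methods obtained satisfy the stronger one. When $SC$ is applied, matches involving neither $i$ nor $j$ are put in rounds of their own.

\begin{lemma} \label{LemSC}
Let $\bx$ be a score vector for a problem. Suppose that for any two players with $d_i=d_j$ there are $\alpha,\beta>0$ such that
\[
\alpha(x_i-x_j)=s_i-s_j+\beta\left[(M\bx)_i-(M\bx)_j\right].
\]
Then $\bx$ meets $SC$. In particular, $\bx(\delta)$ does so if $\delta+d_i>0$ for all $i$.
\end{lemma}

\begin{proof}
The right-hand side is the sum, over the pairs of matches, of the difference of the results plus $\beta$ times the difference of the opponents' scores. For $\bx(\delta)$, take $\alpha=\delta+d_i$ and $\beta=1$.
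\end{proof}

\subsection{Properties of aggregation and independence}

A method \emph{preserves order for the pair of schedules $(M,M')$} if $i\succeq j$ in both $(N,R,M)$ and $(N,R',M')$ implies $i\succeq j$ in $(N,R+R',M+M')$, and the conclusion is strict whenever one of the premises is. Order preservation in \citet{Csato19b} requires this for all balanced $M$ and $M'$ of the same degree.

\begin{axiom}
\emph{Result consistency} ($RCS$) \citep{Csato15}: Order is preserved for $(M,M)$, for every schedule $M$ in the domain.
\end{axiom}

\begin{axiom}
\emph{Bridge player independence} ($BPI$) \citep{GHL14}: Let $N=N_1\cup N_2$, where $|N_1|,|N_2|\ge2$ and $N_1\cap N_2=\{b\}$. If there is no match between $N_1\setminus\{b\}$ and $N_2\setminus\{b\}$, then the players of $N_1$ are ranked as in the problem restricted to $N_1$.
\end{axiom}

Thus matches that reach a group through a single member do not affect the order within the group. Two further properties will be assumed only in Section~\ref{Sec5}.

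\begin{axiom}
\emph{Symmetry} ($SYM$) \citep{GHL14}: All players are tied if $R=O$.
\end{axiom}

\begin{axiom}
\emph{Continuity} ($CON$): For fixed $N$, $M$, $i$ and $j$, the set of results matrices with $i\succeq j$ is closed.
\end{axiom}

The bounds on the results can be removed in the following sense.

\begin{lemma} \label{LemAdd}
Assume $RCS$ and $SYM$, and fix $N$ and $M$. Every $R\in V_M$ can be assigned a ranking $\succeq_R$ such that:
\begin{enumerate}
\item[(a)] if $(N,R,M)$ is a ranking problem, then $\succeq_R$ is its ranking, and also that of $(N,2R,2M)$;
\item[(b)] $i\succeq_Rj$ and $i\succeq_{R'}j$ imply $i\succeq_{R+R'}j$, strictly if one of the premises is strict.
\end{enumerate}
In particular, $\succeq_R$ is unchanged by halving $R$, by multiplying it by a positive integer, and by adding a matrix at which all players are tied.
\end{lemma}

\begin{proof}
$RCS$ with $R'=R$ shows that $(N,R,M)$ and $(N,2R,2M)$ have the same ranking. Hence the conclusion of $RCS$ holds for $(N,(R+R')/2,M)$, too. Taking $R'=O$ and using $SYM$, halving $R$ does not change the ranking. Define $\succeq_R$ as the ranking of $(N,2^{-t}R,M)$ for all large $t$. Both claims follow.
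\end{proof}

\section{An argument for the use of least squares} \label{Sec4}

In this section the domain consists of all connected ranking problems. The proof below attaches auxiliary players who serve to measure the original ones. Auxiliary vertices have also been used in the ordinal characterization of PageRank by \citet{AT05}.

\begin{theorem} \label{ThLS}
A scoring method on the set of all connected ranking problems satisfies self-consistency, result consistency and bridge player independence if and only if it always gives the least squares ranking.
\end{theorem}

\begin{proof}
Least squares meets $SC$ by Lemma~\ref{LemSC}. It meets $RCS$ because the scores of $(N,R+R',2M)$ are $(\bq+\bq')/2$. For $BPI$, shift the scores of the problems restricted to $N_1$ and $N_2$ so that they agree at $b$. Together they solve $L\bx=\bs$ on $N$, so they differ from $\bq$ by a constant.

Conversely, let $f$ satisfy the three axioms.

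\medskip\noindent
\emph{I. If $\{i,j\}$ is a bridge and $r_{ij}=0$, then $i\sim j$.}

By $BPI$, applied at most twice, we may assume $N=\{i,j\}$. Regard every match as a draw. If $j\succ i$, then $i$ has the same results against a stronger opponent, so $i\succ j$ by $SC$, a contradiction. The case $i\succ j$ is symmetric.

The following consequence will be used twice.
\begin{itemize}
\item[$(*)$] Let $i$ and $i'$ be joined by a bridge consisting of one drawn match. Suppose that their other matches are paired one-to-one with equal results, and each opponent of $i'$ is ranked at least as high as the corresponding opponent of $i$. Then corresponding opponents are tied.
\end{itemize}
Indeed, make each pair a round, and pair the mutual match with itself in another round. A strict comparison would give $i'\succ i$ by $SC$, although $i'\sim i$.

\medskip\noindent
\emph{II. If $\bs(R)=\mathbf 0$, then all players are tied.}

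Otherwise, by connectedness, some top-ranked player $i$ has an opponent of strictly lower rank. Fix a decomposition and add two new players $i'$ and $i''$. Let $i'$ draw once with $i$, and play $d_i$ matches against $i''$ with the same results as $i$ had in the original problem. The ranking on $N$ is unchanged by $BPI$. Since $r_{i'i''}=s_i=0$, part I gives $i\sim i'\sim i''$. So $i''$ is ranked at least as high as every original opponent of $i$, and higher than one of them. This contradicts $(*)$.

In particular, $f$ satisfies $SYM$, so Lemma~\ref{LemAdd} applies. Moreover, for a fixed schedule, $\succeq_R$ depends only on $\bs(R)$.

\medskip\noindent
\emph{III. Let the schedule be a path $v_0,v_1,\dots,v_p$ of single matches. If $\sum_t r_{v_{t-1}v_t}=0$, then $v_0\sim v_p$.}

Such an $R$ is a sum of elements of $V_M$ in which $r_{v_{t-1}v_t}=r_{v_{t+1}v_t}$ for one index $t$ and all other matches are drawn. By Lemma~\ref{LemAdd}, it is enough to treat one of these, scaled to be a results matrix. In the problem restricted to $\{v_{t-1},v_t,v_{t+1}\}$, the two outer players have the same result against the same opponent. Hence $v_{t-1}\sim v_{t+1}$ by $SC$ and $BPI$. Part I gives $v_0\sim v_{t-1}$ and $v_{t+1}\sim v_p$.

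\medskip\noindent
\emph{IV. The general case.}

Let $\bq$ be the least squares vector of $(N,R,M)$. The matrix $[m_{ik}(q_i-q_k)]\in V_M$ has row sums $L\bq=\bs(R)$. By part II it can replace $R$, and we may then halve it repeatedly. So assume that $|q_k|\le1/2$ for all $k$, and that every match of any player $i$ against $k$ has result $q_i-q_k$.

For each $k\in N$, add a \emph{marker} $k^*$ who plays a single match, against $k$, with result $-q_k$. The ranking on $N$ is unchanged by $BPI$. We claim that all markers are tied.

If not, connectedness gives opponents $i,k_0\in N$ such that $i^*$ is highest among the markers and $i^*\succ k_0^*$. Add a player $i'$ who draws once with $i$. For each original match of $i$, say against $k$, add two further players $c$ and $c^*$, with single matches such that
\[
r_{i'c}=q_i-q_k,\qquad r_{c^*c}=-q_k
\]
(see Figure~\ref{Fig1}). By $BPI$, the earlier players keep their order.

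\begin{figure}[htbp]
\centering
\caption{The construction in part IV for one match of $i$. A label is the result of the player at the tail of the arrow.}
\label{Fig1}
\medskip
\begin{tikzpicture}[>=stealth,p/.style={draw,rectangle,minimum size=7mm}]
\node[p] (is) at (0,1.8) {$i^*$};
\node[p] (i) at (3,1.8) {$i$};
\node[p] (k) at (6,1.8) {$k$};
\node[p] (ks) at (9,1.8) {$k^*$};
\node[p] (j) at (3,0) {$i'$};
\node[p] (c) at (6,0) {$c$};
\node[p] (cs) at (9,0) {$c^*$};
\draw[->] (is) -- node[above] {$-q_i$} (i);
\draw[->] (i) -- node[above] {$q_i-q_k$} (k);
\draw[->] (ks) -- node[above] {$-q_k$} (k);
\draw[->] (i) -- node[left] {$0$} (j);
\draw[->] (j) -- node[above] {$q_i-q_k$} (c);
\draw[->] (cs) -- node[above] {$-q_k$} (c);
\end{tikzpicture}
\end{figure}

The results along the path $i^*,i,i',c,c^*$ add up to $-q_i+0+(q_i-q_k)+q_k=0$. Everything else can be cut off at $i$ or $i'$, so $BPI$ and part III give $c^*\sim i^*$. Thus $c^*\succeq k^*$, strictly if $k=k_0$. The players $c^*$ and $k^*$ have one match each, with the same result, so by $SC$ they are ordered exactly as their opponents. Therefore $c\succeq k$, strictly if $k=k_0$. Now delete $i^*$, which does not affect the order of the others by $BPI$. The players $i$ and $i'$ contradict $(*)$, and the claim is proved.

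Finally, let $u,v\in N$. If $q_u\ge q_v$ and $v\succeq u$, with at least one of these strict, then $SC$ gives $v^*\succ u^*$, which is impossible. Hence $q_u>q_v$ implies $u\succ v$, and $q_u=q_v$ implies $u\sim v$.
\end{proof}

\begin{lemma}
$SC$, $RCS$ and $BPI$ are logically independent.
\end{lemma}

\begin{proof}
Tying all players satisfies $RCS$ and $BPI$, but not $SC$.

The method $\bx(\delta)$, with $\delta$ equal to the total number of matches, satisfies $SC$ and $RCS$. Let the only matches be a win of $1$ over $2$ and a draw between $2$ and $3$. Then $(\delta+1)x_3=x_2$, so $x_2=x_3$ would give $\bx=\mathbf 0$, contrary to $\bs\ne\mathbf 0$. Hence $BPI$ fails.

Finally, minimize the strictly convex and coercive function $\frac14\sum_{i<k}m_{ik}(x_i-x_k)^4-\bs^\top\bx$ on $\be^\perp$. The minimizer is determined by the equations $\sum_km_{ik}(x_i-x_k)^3=s_i$, and $BPI$ follows as for least squares. If the premise of $SC$ holds and $x_i\le x_j$, then the equations give $s_i\le s_j$ term by term, while the results give $s_i\ge s_j$. So $x_i=x_j$ and no comparison is strict, which proves $SC$. On the path of single matches with $r_{12}=1$ and $r_{23}=r_{34}=-1/2$, we get $x_1-x_4=1-2^{2/3}\neq0$, whereas $q_1=q_4$. By Theorem~\ref{ThLS}, $RCS$ fails.
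\end{proof}

The characterization does not depend on results being measured on a continuous scale.

\begin{remark}
Theorem~\ref{ThLS} remains true if every match is a win, a draw or a loss, that is, if $R$ is an integer matrix and $SC$ refers only to results in $\{-1,0,1\}$.
\end{remark}

\begin{proof}
Rank a problem with dyadic rational entries as $(N,2^tR,2^tM)$ for large $t$. This is well defined by $RCS$, and it inherits $RCS$ and $BPI$. It also inherits $SC$ for decompositions with dyadic results: replace each round by $2^t$ copies, and replace a result $\rho$ by $\operatorname{sign}\rho$ in the first $2^t|\rho|$ copies and by a draw in the rest. In each copy this replacement is odd and nondecreasing in $\rho$, and distinct results differ in some copy. The proofs of Lemma~\ref{LemAdd} and parts I--III work with dyadic numbers. In part IV, first multiply $R$ by a common denominator of the rational vector $\bq$, as Lemma~\ref{LemAdd} allows.
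\end{proof}

\section{The case of balanced schedules} \label{Sec5}

Now the set of players is fixed, all schedules are balanced, and $BPI$ is dropped. A statement about the rankings on a schedule $M$ will use the axioms only on $M$ and $2M$, except in Section~\ref{Sec54}.

\subsection{From ordinal axioms to linear scores}

Playing a schedule twice leaves room to redistribute results among matches. This extends self-consistency from single results to totals.

\begin{lemma} \label{LemGroup}
Assume $SC$, $RCS$ and $SYM$. Let $R\in V_M$, and give the matches real results that add up to $R$. Divide the matches of $i$ into groups $G_1,G_2$ and those of $j$ into groups $H_1,H_2$, where $|G_t|=|H_t|$, the second groups may be empty, and all mutual matches belong to $G_1$ and $H_1$. Suppose that for $t=1,2$:
\begin{enumerate}
\item[(a)] the total result of $i$ in $G_t$ is at least that of $j$ in $H_t$;
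\item[(b)] under $\succeq_R$, every opponent in $G_t$ is at least as high as every opponent in $H_t$.
\end{enumerate}
Then $i\succeq_Rj$. Furthermore, $i\succ_Rj$ if, for some $t$, (a) is strict or some opponent in $G_t$ is above all opponents in $H_t$.
\end{lemma}

\begin{proof}
We construct a decomposition of $(N,2R,2M)$ to which $SC$ applies. All its results are linear in the given ones, so they lie in $[-1,1]$ after sufficiently many halvings.

Fix $t$ with $G_t$ nonempty. Leaving out mutual matches, let the results of $i$ in $G_t$ be $u_1,\dots,u_p$, and those of $j$ in $H_t$ be $v_1,\dots,v_p$. Put $\rho=r_{ij}$ if the groups contain mutual matches, and $\rho=0$ otherwise. The difference of the totals is $\Delta=\sum_a(u_a-v_a)+2\rho\ge0$. Define
\[
w_0=-2\rho,\qquad w_a=w_{a-1}+2(v_a-u_a),\qquad\text{so that}\quad w_p=2\rho-2\Delta .
\]
Give the two copies of the $a$th match of $i$ the results $w_{a-1}$ and $2u_a-w_{a-1}$. Give the two copies of the $a$th match of $j$ the results $w_a$ and $2v_a-w_a$. The second copies have equal results; pair them. For $1\le a<p$, pair the first copy of match $a+1$ of $i$ with the first copy of match $a$ of $j$; both have result $w_a$. Each pair forms a round. If $p\ge1$, a match of $i$ with result $-2\rho$ and a match of $j$ with result $2\rho-2\Delta$ are left over.

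If there are no mutual matches, pair these two in a round; their results are $0\ge-2\Delta$. Otherwise, give $i$ the result $2\rho$ in one mutual match. Make all the other mutual matches draws, each paired with itself in a separate round. Put the exceptional match in one round with the two leftover matches. There the results of $i$ are $-2\rho$ and $2\rho$, those of $j$ are $-2\rho$ and $2\rho-2\Delta$, and we pair them in this order. If $p=0$, pair the exceptional match with itself, noting that $-2\rho=2\rho-2\Delta$.

In all cases one pair favours $i$ by $2\Delta$, and the others have equal results. Opponents compare correctly by (b). Now apply $SC$ and Lemma~\ref{LemAdd}(a).
\end{proof}

The next proof uses a separation argument familiar from the theory of scoring rules \citep{Young75,Myerson95,GS03}. The independence of the separating functionals, which is needed to combine them into scores, comes here from self-consistency.

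\begin{lemma} \label{LemQ}
Assume $SC$, $RCS$, $SYM$ and $CON$, and let $M$ be connected and balanced. There is an $n\times n$ matrix $Q$, with zero row and column sums and invertible on $\be^\perp$, such that for all $R\in V_M$ and $\bx\in\mathbb R^N$:
\begin{equation} \label{eqQ}
\text{if }\bs(R)=Q\bx,\text{ then $\succeq_R$ is the ranking by }\bx .
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\{1,\dots,n\}$. The set $D=\{R\in V_M:i\succeq_Rj\}$ is closed under addition and halving by Lemma~\ref{LemAdd}, and topologically closed by $CON$. So it is a closed convex cone. Since $R+(-R)=O$, Lemma~\ref{LemAdd} and $SYM$ give $-D=\{R:j\succeq_Ri\}$, hence $D\cup-D=V_M$. If $D\ne V_M$, then $D\subseteq\{\ell\ge0\}$ for a nonzero linear functional $\ell$. The set $\{\ell>0\}$ misses $-D$, so it lies in $D$, and $D=\{\ell\ge0\}$. In either case there is a linear functional $\ell_{ij}$, possibly zero, whose sign gives the order of $i$ and $j$.

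Write $y_i=\ell_{in}$ for $i<n$. All players are tied exactly on the common kernel of $y_1,\dots,y_{n-1}$, which has codimension at most $n-1$. On this kernel, $s_i>s_j$ is impossible by Lemma~\ref{LemGroup} with one group, so $\bs=\mathbf 0$. But the circulations have codimension $n-1$. Therefore the common kernel is the space of circulations, and the $y_i$ are linearly independent.

Let $i,j<n$ be distinct. By transitivity, $\ell_{ij}$ vanishes where $y_i=y_j=0$, so $\ell_{ij}=ay_i-by_j$. Taking $(y_i,y_j)=(1,0)$ and $(0,1)$ shows that $a,b>0$. Thus $i\succeq_Rj$ if and only if $y_i\ge c_{ij}y_j$, where $c_{ij}=b/a$. For $i,j\ne1$, choose $R$ with $y_j=1$, $y_i=c_{ij}$ and $y_1=c_{1i}c_{ij}$. Then $1\sim i\sim j$, so $c_{1j}=c_{1i}c_{ij}$.

Consequently, the vector $(y_1,c_{12}y_2,\dots,c_{1,n-1}y_{n-1},0)$ represents $\succeq_R$. After subtracting its mean, it is a linear map from $V_M$ onto $\be^\perp$ with the same kernel as $\bs$. So $\bs$ is its composition with a linear bijection $Q$ of $\be^\perp$. Extend $Q$ by $Q\be=\mathbf 0$.
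\end{proof}

\subsection{A property of regular graphs}

Let $M$ be connected, balanced and unweighted. An \emph{arc} is an ordered pair $(i,k)$ of opponents.

\begin{definition}
Two arcs $(i,k)$ and $(j,l)$ with $i\ne j$ are \emph{linked} if both of the following hold:
\begin{itemize}
\item either $k=l$, or the four players are distinct and $m_{il}=m_{jk}=0$;
\item some circulation $Z$ has $z_{ik}\ne z_{jl}$.
\end{itemize}
A \emph{test} is a triple $(i,j,S)$ of one of two types: $S=\{k,l\}$ for linked arcs $(i,k)$ and $(j,l)$; or $S=\{k\}$, where $i,j,k$ are distinct and $m_{ik}=m_{jk}=0$.
\end{definition}

\begin{lemma} \label{LemGraph}
Let the matrix $C$ satisfy $(C\one_S)_i=(C\one_S)_j$ for every test $(i,j,S)$. Then there are numbers $w_k$ and $\gamma$ such that $c_{ik}=w_k+\gamma m_{ik}$ for all $i\ne k$.
\end{lemma}

\begin{proof}
First note that
\begin{itemize}
\item[$(\dagger)$] distinct arcs $(i,k)$ and $(j,k)$ are linked if $\{i,k\}$ is not a bridge.
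\end{itemize}
Indeed, a cycle through $(i,k)$ enters $k$ only once, so it has $z_{ik}=1$ and $z_{jk}\le0$. This proves the lemma for $M=K$, with $\gamma=0$ (the case $n=2$ is trivial).

Let $M\ne K$. Then $d\ge2$, and each $k$ has a non-opponent $i\ne k$. By the tests of the second type, $w_k=c_{ik}$ does not depend on the choice of this $i$. For an arc, put $\gamma_{ik}=c_{ik}-w_k$. By the tests of the first type, linked arcs have the same value. We must show that all arcs do.

\medskip\noindent
\emph{I. There is no bridge.} By $(\dagger)$, $\gamma_{ik}=\gamma_k$ depends only on $k$. Suppose that exchanging $k$ and $l$ is not an automorphism of the graph. Since degrees are equal, there are $i,j\notin\{k,l\}$ with $m_{ik}=m_{jl}=1$ and $m_{il}=m_{jk}=0$. We show that $(i,k)$ and $(j,l)$ can be taken to be linked.

If there are two choices $i$ and $i'$, then some circulation has $z_{ik}\ne z_{i'k}$ by $(\dagger)$, and one of these values differs from $z_{jl}$. If there is only one choice, then any other opponent of $k$ is $l$ or an opponent of $l$. So there is a path of length at most two from $l$ to $k$ that avoids $i$ and $j$. Take a cycle through $(i,k)$. If it does not contain the arc $(j,l)$, it is the required circulation. If it does, follow it from $k$ to $l$ and return along the short path. This closed walk has $z_{jl}=1$ and $z_{ik}=0$.

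Hence exchanging $k$ and $l$ is an automorphism whenever $\gamma_k\ne\gamma_l$. If $\gamma_k$ were not constant, these transpositions would generate all permutations of $N$, forcing $M=K$.

\medskip\noindent
\emph{II. There is a bridge $\{u,v\}$.} Each of its two sides has at least two vertices and at most one vertex of degree one within the side. So each side contains a cycle, and the cycle has an arc that avoids $u$ and $v$. This arc is linked to every arc within the other side, the circulation being the cycle itself. Thus all arcs other than $(u,v)$ and $(v,u)$ have the same value. If there is a second bridge, the same argument applied to it covers these two arcs. If there is none, $(\dagger)$ links $(u,v)$ to another arc entering $v$, and $(v,u)$ to another arc entering $u$.
\end{proof}

\subsection{A characterization of the generalized row sum}

\begin{theorem} \label{ThGRS}
Let $M$ be a connected, balanced and unweighted schedule of degree $d$. Consider scoring methods on the problems with schedules $M,2M,3M,\dots$
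\begin{enumerate}
\item[(a)] If a method satisfies $SC$, $RCS$, $SYM$ and $CON$, then there is a number $\delta>-d$, with $\delta I+L$ invertible on $\be^\perp$, such that every problem $(N,R,M)$ is ranked by $\bx(\delta)$.
\item[(b)] For every such $\delta$, the method that uses $\bx(t\delta)$ on the schedule $tM$ satisfies the four axioms.
\item[(c)] In (a), one can take $\delta\ge0$ if and only if no problem $(N,R,M)$ has a top-ranked player with a negative row sum. This condition thus leaves exactly the generalized row sum and least squares rankings on $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $Q$ from Lemma~\ref{LemQ}. Let $(i,j,S)$ be a test, and choose $R\in V_M$ with $\bs(R)=Q\one_S$. By \eqref{eqQ}, the ranking has two classes, $S$ and $N\setminus S$, and $i,j$ are in the lower one.

For a test of the second type, all opponents of $i$ and $j$ are tied, and we put all their matches in $G_1$ and $H_1$. For a test of the first type, add a multiple of a circulation to $R$ so that $r_{ik}=r_{jl}$. Let these two matches form $G_2$ and $H_2$; all remaining opponents lie in $N\setminus S$. In both cases, $s_i\ne s_j$ would contradict $i\sim_Rj$ by Lemma~\ref{LemGroup}. So $Q$ satisfies the hypothesis of Lemma~\ref{LemGraph}.

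It follows that $Q=\be\mathbf w^\top-\beta M+A$ with a diagonal matrix $A$, where we take $\beta=0$ if $M=K$. The zero row sums give $A=\alpha I$, and then the zero column sums show that $\mathbf w$ is constant. Hence
\[
Q=\alpha I-\beta M\quad\text{on }\be^\perp .
\]

To see that $\alpha>0$, take $i\ne j$, chosen to be non-opponents if $M\neq K$, and let $\bx=\one_{\{j\}}$ in \eqref{eqQ}. Then $s_i-s_j=-\alpha$, and all opponents of $j$ are ranked last. If $\alpha\le0$, then Lemma~\ref{LemGroup} gives $i\succeq_Rj$, although $x_j>x_i$. For $M=K$, the ranking is therefore by row sums, and $\delta=0$ will do.

For $M\ne K$, take a player $k$ with an opponent $i$ and a non-opponent $j\ne k$, and let $\bx=\one_{\{k\}}$. Then $s_i-s_j=-\beta$, all opponents of $j$ are ranked last, and $k$ is above them. If $\beta\le0$, then Lemma~\ref{LemGroup} gives $i\succ_Rj$, although $x_i=x_j$. So $\beta>0$, and $Q=\beta(\delta I+L)$ on $\be^\perp$ with $\delta=\alpha/\beta-d>-d$.

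(b) $SC$ follows from Lemma~\ref{LemSC}. The scores are linear in $R$, and the sum of two problems with the same schedule gets the average of their scores. This gives the other three axioms.

(c) Let $\delta\ge0$. A top-ranked player $i$ has $x_i\ge0$, so $s_i=\delta x_i+\sum_km_{ik}(x_i-x_k)\ge0$. Conversely, the case $M=K$ has been settled, so let $M\ne K$ and $\delta<0$. Take distinct non-opponents $i$ and $j$. For small $\eta>0$, some problem has $\bx(\delta)=\eta(\be/n-\one_{\{j\}})$. There $i$ is top-ranked and $s_i=\delta\eta/n<0$.
\end{proof}

\begin{remark} \label{RemSharp}
In Theorem~\ref{ThGRS}(a), none of $CON$, $SYM$, and the assumption that $M$ is unweighted can be omitted.
\end{remark}

\begin{proof}
For $CON$, rank lexicographically by $\bs,M\bs,\dots,M^{n-1}\bs$, that is, by points and then by iterated Buchholz scores. For large $\delta$ we have $\bx(\delta)=\sum_{t\ge0}(\delta+d)^{-t-1}M^t\bs$. So in any given problem this is the ranking by $\bx(\delta)$ for all large $\delta$, and $SC$ holds. $RCS$ and $SYM$ are clear. But if $M\ne K$, every fixed $\bx(\delta)$ ties some players with different row sums, as the choice $\bx=\one_{\{k\}}$ above shows.

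For $SYM$, let $M$ be the five-cycle, and use the scores $v_i=\cos(2\pi i/5+1/10)$ whatever the results. They are distinct, and $M\mathbf v=\lambda\mathbf v$ with $\lambda>0$. The premise of $SC$ implies $\lambda v_i\ge\lambda v_j$, hence $v_i>v_j$. So $SC$, $RCS$ and $CON$ hold.

For the last assumption, let $n=4$, $m_{12}=m_{34}=2$, $m_{13}=m_{24}=1$ and $m_{14}=m_{23}=0$. The vectors $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ are eigenvectors of $M$ with eigenvalues $1,-1,-3$. Let $Q$ have eigenvalues $1,2,4$ on them, and rank by $Q^{-1}\bs$ on all multiples of $M$. Any two of the points $(1,1)$, $(-1,2)$, $(-3,4)$ lie on a line $\lambda\mapsto\alpha-\beta\lambda$ with $\alpha,\beta>0$. Each $\one_{\{i\}}-\one_{\{j\}}$ is spanned by two of the eigenvectors, so Lemma~\ref{LemSC} gives $SC$. The other axioms follow from linearity. The three points are not collinear, so $Q$ is not proportional to any $\delta I+L$. Finally, the rankings determine $Q$ up to a factor: they determine each functional $x_i-x_j$ up to a factor, and the linear relation within each triple of players forces these factors to agree.
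\end{proof}

\subsection{The schedules that allow order preservation} \label{Sec54}

\begin{theorem} \label{ThOP}
Let $M$ be a connected, balanced and unweighted schedule, and let $M'\ne O$ be any balanced schedule on the same players. There is a scoring method on the balanced problems that satisfies $SC$, $RCS$, $SYM$ and $CON$ and preserves order for $(M,M')$ if and only if
\[
M'=aM+bK\quad\text{for some integers }a\ge1,\ b\ge0 .
\]
\end{theorem}

\begin{proof}
Put $M''=M+M'$.

\medskip\noindent
\emph{I. Sufficiency.} If $M=K$, we may assume $b=0$. Choose $\delta>bn$, and put $\delta'=a\delta-bn>0$ and $\delta''=\delta+\delta'$. On $\be^\perp$,
\[
\delta'I+L'=a(\delta I+L),\qquad\delta''I+L''=(a+1)(\delta I+L).
\]
With these parameters, the scores of the sum of two problems are $(\bx+a\bx')/(a+1)$, so order is preserved for $(M,M')$. If $b=0$, the three parameters are proportional to the three schedules. If $b>0$, no two of the schedules are proportional. In either case the parameters extend to a positive function of the nonzero balanced schedules that is homogeneous of degree one. The resulting generalized row sum, with all players tied on the schedule $O$, satisfies the four axioms as in Theorem~\ref{ThGRS}(b).

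\medskip\noindent
\emph{II. Necessity of the form $aM+bK$.} Let $Q$ be the matrix of $M$ from Lemma~\ref{LemQ}. Adding $(N,O,M')$ and using $SYM$ shows that each $R\in V_M$ has the same ranking under $M$ and $M''$. By Lemma~\ref{LemQ}, the ranking under the connected schedule $M''$ depends only on the row sums. Since $\bs$ maps $V_M$ onto $\be^\perp$, \eqref{eqQ} holds for $M''$ with the same $Q$. Adding $(N,O,M)$ now shows that it holds for $M'$, too.

Let $(i,j,S)$ be a test of $M$, and choose $R\in V_M$ as in the proof of Theorem~\ref{ThGRS}(a). Thus the ranking is by $\one_S$, we have $s_i=s_j$, and $i$ and $j$ have the same total result against $S$. Under $M''$, put these totals on one match against $k$ and one against $l$, respectively, and let all other matches of $i$ and $j$ against $S$ be draws. For a test of the second type, all of them are draws.

Suppose that $i$ has more matches against $S$ than $j$ in $M''$. Let $H_2$ consist of all matches of $j$ against $S$. Let $G_2$ consist of equally many matches of $i$ against $S$, including the one that carries the total, if any. Then $G_1$ contains an opponent from $S$, but $H_1$ does not. Lemma~\ref{LemGroup} gives $i\succ_Rj$, a contradiction.

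Hence $M''$ satisfies the hypothesis of Lemma~\ref{LemGraph}, and $m''_{ik}=w_k+\gamma m_{ik}$ for $i\ne k$. As $M''$ is symmetric, all $w_k$ are equal. If $M=K$, then $M'$ is a positive integer multiple of $M$, as required. Otherwise $M'=aM+bK$, where $b$ and $a+b$ are entries of $M'$, and so nonnegative integers.

\medskip\noindent
\emph{III. Necessity of $a\ge1$ when $M\ne K$.} Suppose that $a\le0$, so $b\ge1$. Let $\tilde M=M'$ if $a=0$, and $\tilde M=M''$ if $a<0$. Every pair meets in $\tilde M$. Take distinct players with $m_{ik}=0$ and $m_{jk}=1$. Then $\tilde m_{ik}\ge\tilde m_{jk}$.

Choose $R\in V_{\tilde M}$ with $\bs(R)=Q\one_{\{k\}}$. Then $i\sim_Rj$ and $s_i-s_j=\beta>0$, with $\beta$ as in the proof of Theorem~\ref{ThGRS}. By adding a circulation on the triangle $i,k,j$, we may assume $r_{ik}=r_{jk}$. Form the groups as in part II with $S=\{k\}$. The total in $G_1$ exceeds that in $H_1$, so Lemma~\ref{LemGroup} gives $i\succ_Rj$, a contradiction.
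\end{proof}

The schedule $aM+bK$ has degree $ad+b(n-1)$, which gives the following.

\begin{corollary}
Let $M$ be connected, balanced and unweighted of degree $d$. Let $M'\notin\{O,M\}$ be balanced of degree at most $d$. No scoring method on the balanced problems that satisfies $SC$, $RCS$, $SYM$ and $CON$ preserves order for $(M,M')$.
\end{corollary}

\citet{Csato19b} obtains the incompatibility for one pair of four-cycles, without symmetry and continuity. With these two axioms, it holds for every pair of distinct connected, balanced and unweighted schedules of the same degree, however little they differ.

\section{Conclusions} \label{Sec6}

Once order preservation is limited to repetitions of a schedule, it is compatible with self-consistency, and the two axioms leave little freedom. With bridge player independence, they determine the least squares ranking of every connected tournament (Theorem~\ref{ThLS}). With symmetry and continuity, they determine the ranking on a connected, balanced and unweighted schedule up to one parameter (Theorem~\ref{ThGRS}). Among balanced schedules, order preservation can then be extended only to repetitions of this schedule combined with round robins (Theorem~\ref{ThOP}).

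For an organizer, this means that the linear treatment of opponents' strength need not rest on a statistical model of the matches, because it follows from requirements on the final order alone. It also means that, under these requirements, a guarantee of order preservation between two equally long halves of a season has to be built into the schedule.

Two questions remain open. By Remark~\ref{RemSharp}, schedules with unequal multiplicities can admit further linear methods, and we have not determined which matrices $Q$ in Lemma~\ref{LemQ} occur. An ordinal characterization of the generalized row sum on unbalanced schedules would also need an additional axiom, since self-consistency never compares players with different numbers of matches.

\end{document}
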